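# Smooth Generators of Return Distributions and the Arithmetic of the Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for generative methods in distributional off-policy evaluation often assume that the discounted return is a smooth function of uniform noise. We ask for which discount factors $\gamma$ a finite Markov decision process can have this property. In every reward dimension $m$, a process with nondegenerate returns and $C^1$ generators on $[0,1]^m$ exists if and only if $1/\gamma$ is a weak Perron number, that is, an algebraic integer with no conjugate of larger modulus. The same condition decides whether any single nonconstant return distribution can be generated exactly by a neural network, whatever its size and number of noise inputs. This excludes every rational $\gamma\in(1/2,1)$. In contrast, examples with Lipschitz generators exist for every $\gamma$.

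**Keywords:** Distributional reinforcement learning; Generative models; Realizability; Perron numbers; Self-similar measures

## 1 Introduction

Distributional off-policy evaluation estimates the law of the discounted return of a target policy from batch data. A convenient representation of this law is a *generator*, a map that turns uniform noise into a sample of the return. Qi, Bai, Wang and Wang (hereafter Qi et al.) fit a neural generator by minimizing a Wasserstein Bellman residual and prove a finite-sample error bound.

Their analysis combines two hypotheses. The Markov decision process (MDP) has finitely many states and actions, and its reward in $\mathbb R^m$ is a function of the transition. Their Assumption 6 then asks that every return distribution have a Hölder generator of order $\beta\ge1$ on $[0,1]^m$. The first hypothesis makes the return distributions self-similar, while the second makes them smooth images of a cube.

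We determine when the two are compatible. For $\beta>1$ and nondegenerate returns, this happens exactly when $1/\gamma$ is a weak Perron number (Theorems 1 and 3). For instance, at $\gamma=0.9$ or $0.99$ with a scalar reward, Assumption 6 with $\beta>1$ forces every return to be deterministic.

We also show that if just one scalar return has infinite support and a piecewise smooth distribution function, then $1/\gamma$ is weak Perron (Theorem 2). Nothing is assumed about the returns from other states. For all other discount factors, this rules out exact realizability by neural networks. Finally, the restriction on $\gamma$ disappears for Lipschitz generators, and for generators of finite smoothness with enough extra noise inputs (Theorem 4).

### 1.1 Related Work

Hölder conditions on generators or quantile functions underlie the rates of Qi et al. and of Kuang et al. (2026). The latter allow continuous rewards, which our results do not cover. Tabular guarantees without such conditions include Zhang et al. (2023) and Wiltzer et al. (2024). We know of no earlier study of which discount factors permit smooth generators.

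Return distributions of finite MDPs are graph-directed self-similar measures (cf. Mauldin and Williams, 1988). With $\gamma=1/2$ and binary rewards they are the finite-state distributions of Knuth and Yao (1976), whose smooth members were studied by Kindler and Romik (2004). There the base is fixed, whereas here it is the unknown.

Two lines of work are closest to ours. The first concerns a single refinement equation $f(x)=\sum_jc_jf(\lambda x-d_j)$. Dai, Feng and Wang (2006) proved that if the $d_j$ are integers and $f$ is a compactly supported spline, then a power of $\lambda$ is an integer. Dubickas and Xu (2008) extended this to piecewise smooth $f$, and to real $d_j$ when $f$ is a box spline. They allow signed coefficients, which we do not. We treat systems with arbitrary real translations, and Theorem 2 assumes regularity of only one component.

The second concerns self-similar tilings, whose expansion factors obey Perron conditions (Lind, 1984; Thurston, 1989). Theorem 3 is the standard tiling construction, and the last step of Theorem 2 is Thurston's argument for bounding conjugates. Our main task is to recover a tiling-like structure when the pieces are weighted, overlap arbitrarily, and may be fractal.

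Section 2 sets up the problem and Section 3 develops the tools. Section 4 gives the necessary conditions, Section 5 the constructions, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries and Motivating Examples

### 2.1 Problem Formulation and Notations

Fix $\gamma\in(0,1)$ and a stationary target policy $\pi$. Write $\lambda=1/\gamma$ and $Y=\sum_{t\ge0}\gamma^tR_t$. The following assumption holds throughout.

**Assumption A.** *The set $\mathcal X=\mathcal S\times\mathcal A$ is finite, and $R_t\in\mathbb R^m$ is a function of $(S_t,A_t,S_{t+1})$.*

Draw an edge $e:i\to j$ from $i=(s,a)$ to $j=(s',a')$ whenever $p_e=p(s'|s,a)\pi(a'|s')>0$. Let $r_e$ be its reward and put $f_e(y)=r_e+\gamma y$. The proofs allow parallel edges, so finitely supported reward noise is also covered. For a path $w=e_0\cdots e_{n-1}$ ending at $j(w)$, put $p_w=\prod_t p_{e_t}$ and $f_w=f_{e_0}\circ\cdots\circ f_{e_{n-1}}$.

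Let $\eta_i$ be the law of $Y$ started from $i$, and let $K_i$ be its support. Fix an integer $\kappa\ge1$ with $\gamma^\kappa\le\min_ep_e$. The letters $c,C$ denote positive constants that may depend on the MDP and its generators.

A *generator* of $\eta$ on $[0,1]^k$ is a map $G$ such that $G(Z)\sim\eta$ for uniform $Z$. It is $C^r$ if it is the restriction of a $C^r$ map on $\mathbb R^k$. Hölder generators of order $\beta>1$ are $C^1$.

A real number $\lambda>1$ is *weak Perron* if it is an algebraic integer and all its Galois conjugates have modulus at most $\lambda$. Equivalently, it is the spectral radius of a nonnegative integer matrix, which can be taken irreducible (Lind, 1984, together with Boyd, 1994). A rational weak Perron number is an integer.

### 2.2 Motivating Examples

**Example 1.** With independent fair binary rewards and $\gamma=1/2$, the return is uniform on $[0,2]$.

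**Example 2.** Let $\gamma+\gamma^2=1$. Fair binary rewards now give a singular law (Erdős, 1939), but two states can produce uniform returns. From state 1, stay with probability $\gamma$ and reward $0$, or move to state 2 with reward $\gamma$. From state 2, move to state 1 with reward $0$. The two returns are uniform on $[0,1]$ and $[0,\gamma]$.

**Example 3.** With fair binary rewards and $\gamma=2^{-1/2}$, the return is a sum of two independent uniform variables. It has a linear generator on $[0,1]^2$. It has no Lipschitz generator on $[0,1]$, because its density tends to zero at the endpoints. The number of noise inputs therefore matters.

## 3 Analysis of Generators via Singularities

### 3.1 Distributional Bellman Equation

Iterating the Bellman equation over the paths of length $n$ from $i$ gives

$$\eta_i=\sum_w p_w\,(f_w)_\#\eta_{j(w)},\qquad K_i=\bigcup_w f_w(K_{j(w)}).\tag{1}$$

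**Lemma 1.** *Each $\operatorname{conv}K_i$ is a polytope. Moreover, $\eta_i(B(y,\varepsilon))\ge c\varepsilon^\kappa$ for all $y\in K_i$ and $0<\varepsilon\le1$.*

The lower bound prevents each summand in (1) from being smooth at the boundary of its support. For the sum to be smooth, these singularities must cancel, and the cancellations constrain $\gamma$.

### 3.2 Differentiable Generators

**Assumption B.** *There is a recurrent class $\mathcal C\subseteq\mathcal X$ under $\pi$ such that some $\eta_i$, $i\in\mathcal C$, has nonsingular covariance, and every $\eta_i$, $i\in\mathcal C$, has a $C^1$ generator $G_i$ on $[0,1]^m$.*

We assume neither injectivity nor a rank condition on the generators. The rank condition follows from (1).

**Lemma 2.** *Under Assumption B, $DG_i(z)$ is invertible for all $i\in\mathcal C$ and $z\in[0,1]^m$.*

The next lemma passes to one dimension by measuring the mass near an edge of $\operatorname{conv}K_i$. We say that $g$ *jumps up* at $t$ if $g(t+)>g(t-)$, and *jumps down* if $g(t+)<g(t-)$.

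**Lemma 3.** *Under Assumption B, there are functions $g_i:\mathbb R\to[0,\infty)$, $i\in\mathcal C$, with finite one-sided limits everywhere, and numbers $c_e\ge0$ and $t_e\in\mathbb R$, such that*

$$g_i(t)=\sum_{e:i\to j}c_e\,g_j\big((t-t_e)/\gamma\big)\quad\text{for almost every }t.\tag{2}$$

*Each $g_i$ has at most $2^m$ jumps, each upward jump has a downward jump to its right, and some $g_i$ has an upward jump.*

**Lemma 4.** *If such functions exist, then $\lambda$ is the spectral radius of a nonnegative integer matrix of order at most $4^{m-1}|\mathcal C|$.*

### 3.3 Neural Networks

By a *network* we mean a finite composition of coordinatewise maxima and real-analytic maps between Euclidean spaces. This includes affine, ReLU, max-pooling, tanh, sigmoid and softmax layers.

**Lemma 5.** *If $G$ is a scalar network and $Z$ is uniform on $[0,1]^k$, then the distribution function of $G(Z)$ is real-analytic outside a finite set.*

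If only one return is known to be regular, the summands in (1) may have dense sets of singularities. We handle this by replacing them with finitely supported measures that obey the same linear relations.

Let $m=1$. For a compactly supported signed measure $\mu$, let $\operatorname{Sing}\mu$ be the set of points near which its distribution function is not $C^\kappa$. This is a closed subset of $\operatorname{supp}\mu$. Write $\mu\equiv\nu$ if $\operatorname{Sing}(\mu-\nu)=\emptyset$.

Let $\mathbb A$ be the convolution ring of finitely supported signed measures on $\mathbb R$, which is an integral domain. Call $Q\in\mathbb A$ *monic* if $Q-\delta_0$ is supported in $(0,\infty)$. Let $\zeta_j$ be the translate of $\eta_j$ whose support has minimum $0$.

**Lemma 6.** *There are $\mathcal B\subseteq\mathcal X$, a monic $Q$, elements $P_{jl}\in\mathbb A$ supported in $[0,\infty)$, and a finite set $\Delta\subset\mathbb R$ with the following properties. For $v\in\mathbb A^{\mathcal X}$, put $\mu_v=\sum_jv_j*\zeta_j$ and $\phi_l(v)=\sum_jv_j*P_{jl}$ for $l\in\mathcal B$. Then:*

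*(a) $Q*\mu_v\equiv\sum_{l\in\mathcal B}\phi_l(v)*\zeta_l$.*

*(b) If $\operatorname{Sing}\mu_v$ is finite, then $\operatorname{supp}\phi_l(v)\subseteq\operatorname{Sing}\mu_v+\Delta$ for every $l$.*

## 4 Arithmetic Analysis

**Theorem 1.** *Under Assumption B, $1/\gamma$ is a weak Perron number. More precisely, it is the spectral radius of a nonnegative integer matrix of order at most $d=4^{m-1}|\mathcal C|$, and $\gamma\le2^{-1/d}$.*

There are finitely many algebraic integers of bounded degree with bounded conjugates. Hence, for a given $m$ and a given number of state-action pairs, only finitely many $\gamma\ge1/2$ are possible, however the rewards and probabilities are chosen.

The next theorem concerns a single distribution and needs no recurrence.

**Theorem 2.** *Fix any initial distribution on $\mathcal X$ and any $u\in\mathbb R^m$. If $u\cdot Y$ has infinite support and its distribution function is $C^\kappa$ outside a finite set, then $1/\gamma$ is a weak Perron number.*

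Together with Theorem 3, this identifies the real bases $\lambda>1$ in which a finite-state source with arbitrary real digits can write a uniform random variable. They are exactly the weak Perron numbers.

**Corollary 1.** *Suppose $1/\gamma$ is not weak Perron, as is the case for every transcendental $\gamma$ and every rational $\gamma\in(1/2,1)$.*

*(a) If all $\eta_i$ have $C^1$ generators on $[0,1]^m$, then each $\eta_i$ is carried by countably many hyperplanes and $\det DG_i\equiv0$. For $m=1$, all returns are deterministic.*

*(b) If a network on any cube $[0,1]^k$ generates the return from some initial distribution, then that return is deterministic.*

## 5 Constructions

The necessary condition in Theorems 1 and 2 is also sufficient.

**Theorem 3.** *If $1/\gamma$ is weak Perron, then for every $m$ there is a finite MDP and a target policy for which every $\eta_i$ is uniform on an $m$-dimensional box. In particular, all generators can be taken affine. The MDP has a behavior policy whose state-action chain is irreducible and aperiodic.*

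For $m=1$ the construction realizes $\gamma=2^{-1/n}$ with $|\mathcal C|=n+1$. The bound in Theorem 1 is therefore sharp up to one state in that case. Our last result shows that neither the regularity nor the noise dimension in Assumption B can be freely relaxed.

**Theorem 4.** *Let $\gamma\in(0,1)$ be arbitrary. Each of the following holds for some finite irreducible MDP with nonconstant scalar returns.*

*(a) Every $\eta_i$ has a Lipschitz generator on $[0,1]$.*

*(b) For a prescribed integer $r\ge1$, every $\eta_i$ has a $C^r$ generator on some cube $[0,1]^k$.*

Independent copies give the same conclusions in every reward dimension.

## 6 Conclusion

In a finite MDP, a $C^1$ generator for nondegenerate returns, or an exact neural generator, can exist only when the reciprocal discount factor is weak Perron. This does not show that the estimator of Qi et al. is inconsistent, since growing networks can approximate laws that they cannot represent. It shows that at the usual discount factors, a guarantee for nondegenerate returns cannot rest on their Assumption 6 with $\beta>1$.

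Two cases are not decided here. Theorem 4(a) reads $\beta=1$ as Lipschitz, and we do not treat generators that are differentiable everywhere with discontinuous derivatives. We also do not know whether Theorem 4(b) holds with $r=\infty$.

## References

Boyd, D. W. (1994), 'Irreducible polynomials with many roots of maximal modulus', *Acta Arith.* **68**.

Cluckers, R. and Miller, D. J. (2011), 'Stability under integration of sums of products of real globally subanalytic functions and their logarithms', *Duke Math. J.* **156**.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000), 'Nature log-analytique du volume des sous-analytiques', *Illinois J. Math.* **44**.

Dai, X.-R., Feng, D.-J. and Wang, Y. (2006), 'Classification of refinable splines', *Constr. Approx.* **24**.

Dai, X.-R., Feng, D.-J. and Wang, Y. (2007), 'Refinable functions with non-integer dilations', *J. Funct. Anal.* **250**.

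Dubickas, A. and Xu, Z. (2008), 'Refinement equations and spline functions', arXiv:0804.2203.

Erdős, P. (1939), 'On a family of symmetric Bernoulli convolutions', *Amer. J. Math.* **61**.

Kindler, G. and Romik, D. (2004), 'On distributions computable by random walks on graphs', *SIAM J. Discrete Math.* **17**.

Knuth, D. E. and Yao, A. C. (1976), 'The complexity of nonuniform random number generation', in *Algorithms and Complexity*, Academic Press.

Kuang, Q., Wang, C., Jiao, Y. and Zhou, F. (2026), 'Distributional off-policy evaluation with deep quantile process regression', arXiv:2604.18143.

Lind, D. A. (1984), 'The entropies of topological Markov shifts and a related class of algebraic integers', *Ergodic Theory Dynam. Systems* **4**.

Mattila, P. (1982), 'On the structure of self-similar fractals', *Ann. Acad. Sci. Fenn.* **7**.

Mauldin, R. D. and Williams, S. C. (1988), 'Hausdorff dimension in graph directed constructions', *Trans. Amer. Math. Soc.* **309**.

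Penner, R. C. (1991), 'Bounds on least dilatations', *Proc. Amer. Math. Soc.* **113**.

Peres, Y. and Schlag, W. (2000), 'Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions', *Duke Math. J.* **102**.

Qi, Z., Bai, C., Wang, Z. and Wang, L., 'Distributional off-policy evaluation in reinforcement learning', manuscript.

Thurston, W. P. (1989), *Groups, Tilings and Finite State Automata*, AMS Colloquium Lectures.

van den Dries, L. and Miller, C. (1996), 'Geometric categories and o-minimal structures', *Duke Math. J.* **84**.

Wiltzer, H., Farebrother, J., Gretton, A. and Rowland, M. (2024), 'Foundations of multivariate distributional reinforcement learning', arXiv:2409.00328.

Zhang, L., Peng, Y., Liang, J., Yang, W. and Zhang, Z. (2023), 'Estimation and inference in distributional reinforcement learning', arXiv:2309.17262.

## Appendix

### A.1 Proof of Lemma 1

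By (1), the numbers $\bar u_i=\max_{y\in K_i}u\cdot y$ satisfy $\bar u_i=\max_{e:i\to j}(u\cdot r_e+\gamma\bar u_j)$. Choose one maximizing edge out of every vertex and follow these edges forever. The resulting return attains $\bar u_i$. There are finitely many ways to choose the edges, so $K_i$ has the same support function as a finite subset of itself.

For the second claim, fix $n$. Each $y\in K_i$ lies in a set $f_w(K_{j(w)})$ with $|w|=n$. This set has diameter at most $C\gamma^n$ and mass at least $\gamma^{\kappa n}$. ∎

### A.2 Proof of Lemma 2

We first show that submanifolds carry no mass, a familiar feature of self-similarity (cf. Mattila, 1982). By (1) and irreducibility, no $\eta_j$ with $j\in\mathcal C$ is supported in a hyperplane. By compactness there is $\delta>0$ such that each $\eta_j$ gives mass at most $1-\delta$ to the $\delta$-neighborhood of every hyperplane.

Let $M$ be a compact subset of a $C^1$ submanifold of dimension less than $m$. For large $n$ and every path $w$ of length $n$, the set $M\cap f_w(K_{j(w)})$ lies within $\delta\gamma^n$ of a hyperplane. Thus $\Pr(Y\in M\mid e_0,\dots,e_{n-1})\le1-\delta$. Lévy's zero-one law gives $\eta_i(M)=0$.

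The rank of $DG_i$ takes its maximum on a nonempty open subset of the cube. If that maximum were below $m$, the rank theorem would give such an $M$ with positive mass. So $K_i=G_i([0,1]^m)$ has interior.

The critical values of $G_i$ form a compact null set, so some closed ball $B\subset K_i$ avoids them. The compact set $G_i^{-1}(B)$ is covered by finitely many sets on which $G_i$ is bi-Lipschitz. Hence $\eta_i$ has a bounded density on $B$. For each $j\in\mathcal C$, some path $w$ from $i$ to $j$ has $f_w(K_j)\subset B$. By (1), every $\eta_j$ has a bounded density.

Suppose $\det DG_j(z)=0$. The part of the cube within $\varepsilon$ of $z$ has volume at least $c\varepsilon^m$, while its image has volume $o(\varepsilon^m)$. This contradicts the bounded density. ∎

### A.3 Proof of Lemma 3

All indices lie in $\mathcal C$. By Lemma 2, the fibers of $G_j$ have bounded cardinality, and $\eta_j$ has the bounded density

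$$\rho_j(y)=\sum_{z\in G_j^{-1}(y)}|\det DG_j(z)|^{-1}.$$

If $m=1$, then $\rho_j$ is continuous and positive on a closed interval and zero elsewhere, so $g_j=\rho_j$ works.

Assume $m\ge2$. Call the image of a small neighborhood of $z$ in the cube the *sheet* of $z$. Its tangent cone $T_z$ is the image under $DG_j(z)$ of the tangent cone of the cube at $z$.

Given $u\in\mathbb R^m$, define the depth $h_j(y)=\bar u_j-u\cdot y$ and the slack $\delta_e=\bar u_i-u\cdot r_e-\gamma\bar u_j\ge0$ of an edge $e:i\to j$. Then

$$h_i(f_w(y))=\sum_{t<n}\gamma^t\delta_{e_t}+\gamma^nh_{j(w)}(y).\tag{3}$$

An edge or path is *tight* if all its slacks vanish. The nonzero slacks are bounded below by a positive constant.

**Step 1: choosing a direction.** We find a unit vector $\tau$ and a nonzero $u\perp\tau$ such that each set $K_j\cap\{h_j=0\}$ lies on a line parallel to $\tau$, and at least one of these sets is infinite.

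By Lemma 1, some $u_0$ has a unique maximizer $y_j$ on every $K_j$. Fix $i$ and put $T=\bigcup_{z\in G_i^{-1}(y_i)}T_z$. The sets $\gamma^{-n}(K_i-y_i)$ converge to $T$ in the Kuratowski sense. The cone $\operatorname{conv}T$ is polyhedral, and it is pointed because $y_i$ is a vertex of $\operatorname{conv}K_i$.

Let $\tau\in T$ be a unit vector on an extreme ray of this cone. The set $\{u\in\tau^\perp:u\cdot y\le0\text{ on }T\}$ has interior in $\tau^\perp$. Choose $u\neq0$ in it that is orthogonal to no difference of two vertices of any $\operatorname{conv}K_j$, except differences parallel to $\tau$. This gives the first property.

For the second, fix $R>1+\max_j\operatorname{diam}K_j$. By (1), $\gamma^{-n}(K_i-y_i)$ is a union of translates of the sets $K_j$, one for each path. Suppose a translate meets the open ball $B(0,R)$. By (3) applied to $u_0$, all but the last $n_0$ edges of its path are $u_0$-tight, where $n_0$ does not depend on $n$. Tight edges map maximizers to maximizers, so the translate is determined by the last $n_0$ edges.

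Along a subsequence, the translates meeting $B(0,R)$ therefore form one fixed finite family, whose union agrees with $T$ on $B(0,R)$. Those that meet the segment $[0,\tau]$ lie in $B(0,R)$, hence in $T\subset\{u\cdot y\le0\}$. They meet the segment only at their own $u$-maximizers. Since they cover the segment, one has infinitely many maximizers.

From now on, depth and tightness refer to $u$. For each $j$ use coordinates $y=(t,x)$, where $t=\tau\cdot y$ and $x\in\tau^\perp$ is measured from the line containing $K_j\cap\{h_j=0\}$. Then $h_j=-u\cdot x$. Checking the vertices of $\operatorname{conv}K_j$ shows that

$$K_j\subset\Omega=\{(t,x):|x|\le -C\,u\cdot x\}.$$

The only line through the origin in $\Omega$ is $\mathbb R\tau$. The functions

$$g_j(t,\varepsilon)=\varepsilon^{1-m}\int_{h_j\le\varepsilon}\rho_j(t,x)\,dx$$

are uniformly bounded.

**Step 2: a local expansion.** Fix $j$ and $t_0$, and put $y_0=(t_0,0)$. We claim that as $t\downarrow t_0$ and $\varepsilon/(t-t_0)\to0$,

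$$g_j(t,\varepsilon)=\sum_{z\in G_j^{-1}(y_0):\ \tau\in T_z}c_z\Big(1-\frac{H_z(t)}{\varepsilon}\Big)_+^{m-1}+o(1).\tag{4}$$

Here $c_z>0$, and $H_z$ is $C^1$ and nonnegative to the right of $t_0$, with $H_z(t_0)=H_z'(t_0)=0$.

Only points with $|x|\le C\varepsilon=o(t-t_0)$ contribute, and these lie in sheets of points $z\in G_j^{-1}(y_0)$. Near $y_0$, such a sheet is given by inequalities $\psi_a\ge0$, one for each facet of the cube through $z$. The $\psi_a$ are $C^1$, vanish at $y_0$, and have independent gradients.

If $\tau\notin T_z$, some $\partial_t\psi_a(y_0)$ is negative, and the sheet contributes exactly zero.

If $\tau\in T_z$, the inequalities with $\partial_t\psi_a(y_0)>0$ hold automatically when $|x|=o(t-t_0)$. The linearizations of the others define the cone $T_z+\mathbb R\tau\subset\Omega$, whose lineality space is $\mathbb R\tau$. So there are exactly $m-1$ others. Their values $q\in\mathbb R^{m-1}$, together with $t$, are $C^1$ coordinates near $y_0$.

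Write $x=X(t,q)$, so that $\partial_tX(t_0,0)=0$, and put $H_z(t)=-u\cdot X(t,0)$. Since $X(t,0)=o(t-t_0)$, the point $(t,X(t,0))$ lies in the sheet. Hence $H_z(t)\ge0$. For $q\ge0$ and $(t,q)\to(t_0,0)$,

$$h_j=H_z(t)+\sum_a(b_a+o(1))q_a.$$

Each $b_a=-u\cdot\partial_{q_a}X(t_0,0)$ is positive, because $\partial_{q_a}X(t_0,0)$ is a nonzero vector of $\Omega\cap\tau^\perp$.

On $\{q\ge0,\ h_j\le\varepsilon\}$ we have $|q|\le C\varepsilon$, and so $|x|=o(t-t_0)$. This set is therefore exactly the relevant slice of the sheet. Its volume in $q$ is a positive constant times $(1+o(1))(\varepsilon-H_z(t))_+^{m-1}$. Continuity of the Jacobians gives (4).

The same expansion holds to the left of $t_0$, with $-\tau$ in place of $\tau$. If $z$ is not a corner of the cube, then $T_z$ contains a line, which must be $\mathbb R\tau$. Such a $z$ appears on both sides with the same $c_z$.

**Step 3: the limit functions.** Put $g_j(t)=\limsup_{\varepsilon\to0}g_j(t,\varepsilon)$. By (4) and its left-hand version, the difference between the upper and lower limits tends to zero as $t\to t_0$, $t\ne t_0$, for every $t_0$. The limit therefore exists outside a countable set. Dominated convergence gives

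$$\varepsilon^{1-m}\eta_j(h_j\le\varepsilon)\longrightarrow a_j:=\int g_j.\tag{5}$$

For small $\varepsilon$, (1) and (3) give, for almost every $t$,

$$g_i(t,\varepsilon)=\sum_{e:i\to j\text{ tight}}p_e\gamma^{-m}g_j\big((t-\tau\cdot r_e)/\gamma,\ \varepsilon/\gamma\big).$$

Letting $\varepsilon\to0$ along a sequence proves (2).

**Step 4: each $H_z$ vanishes near $t_0$.** We first show that for every $i$, uniformly over intervals $J$ of length at most one,

$$\frac1{|J|}\int_J\big(g_i(t,2\varepsilon)-g_i(t,\varepsilon)\big)\,dt\longrightarrow0\quad\text{as }\varepsilon/|J|\to0.\tag{6}$$

Choose $n$ with $\gamma^n\asymp\sqrt{\varepsilon|J|}$, and let $\varepsilon'\in\{\varepsilon,2\varepsilon\}$. Since $\varepsilon'\gamma^{-n}\to0$, only tight paths of length $n$ contribute to $\eta_i(t\in J,\ h_i\le\varepsilon')$. Let $W$ be the set of those whose piece $f_w(K_{j(w)})$ lies entirely in $\{t\in J\}$. The others contribute only within $C\gamma^n$ of the ends of $J$, hence at most $C\gamma^n\varepsilon'^{\,m-1}$ in total. By (5),

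$$\frac1{|J|}\int_Jg_i(t,\varepsilon')\,dt=\frac1{|J|}\sum_{w\in W}p_w\gamma^{-n(m-1)}\big(a_{j(w)}+o(1)\big)+O(\gamma^n/|J|).$$

Also $\sum_Wp_w\le\eta_i(t\in J,\ h_i\le C\gamma^n)\le C|J|\gamma^{n(m-1)}$. The errors thus tend to zero and the main term does not depend on $\varepsilon'$. This proves (6).

Now suppose $\varepsilon_k=H_z(t_k)>0$ along a sequence $t_k\downarrow t_0$. Put $\omega_k=\sup_{[t_0,t_k]}|H_z'|$, so that $\omega_k\to0$ and $\varepsilon_k\le\omega_k(t_k-t_0)$. On $J_k=[t_k-\varepsilon_k\omega_k^{-1/2},\,t_k]$ we have, uniformly,

$$H_z(t)/\varepsilon_k\to1,\qquad \varepsilon_k/(t-t_0)\to0.$$

Each term of (4) is nondecreasing in $\varepsilon$. When $\varepsilon$ passes from $\varepsilon_k$ to $2\varepsilon_k$, the term of $z$ increases by $2^{1-m}c_z+o(1)$. This contradicts (6), since $\varepsilon_k/|J_k|\to0$. The left side of $t_0$ is treated in the same way.

**Step 5: the jumps.** By (4) and Step 4,

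$$g_j(t_0\pm)=\sum_{z\in G_j^{-1}(y_0):\ \pm\tau\in T_z}c_z.$$

A jump can occur only when $y_0$ is the image of a corner, so there are at most $2^m$ jumps.

If a one-sided limit is zero, then no sheet contributes, and $g_j$ vanishes on a neighborhood on that side. Hence, unless $g_j=0$ almost everywhere, it jumps up at the left end of its essential support and down at the right end.

Finally, by Step 1 some $K_j\cap\{h_j=0\}$ has an accumulation point, approached from one side within one sheet. For that sheet, $T_z$ contains $\tau$ or $-\tau$. So this $g_j$ has a positive one-sided limit and is not almost everywhere zero. ∎

### A.4 Proofs of Lemma 4 and Theorem 1

Let $\mathcal R_0$ consist of the triples $(i,a,b)$ with $a<b$ such that $g_i$ jumps up at $a$ and down at $b$. It has at most $4^{m-1}|\mathcal C|$ elements. Let $\mathcal R_{n+1}$ consist of those $(i,a,b)\in\mathcal R_0$ for which $[a,b]$ is a concatenation of intervals $t_e+\gamma[a',b']$, with $e:i\to j$ and $(j,a',b')\in\mathcal R_n$. These sets decrease with $n$.

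We show by induction that every upward jump starts a triple in $\mathcal R_n$. This holds for $n=0$. Suppose it holds for $n$, and let $g_i$ jump up at $a$. Equation (2) holds for one-sided limits, so some summand jumps up at $a$. The corresponding triple in $\mathcal R_n$ leads to a point $b_1>a$ where that summand jumps down.

If $g_i$ jumps down at $b_1$, stop. Otherwise another summand jumps up at $b_1$, and we repeat. The points increase strictly and lie in a finite set, so the process stops. It produces a triple $(i,a,b)\in\mathcal R_{n+1}$.

The sets therefore stabilize at a nonempty set $\mathcal R$. The vector $\ell>0$ of the lengths $b-a$ of its triples satisfies $\ell=\gamma M\ell$ for a nonnegative integer matrix $M$. Since $\ell$ is a positive eigenvector, $\lambda$ is the spectral radius of $M$. This proves Lemma 4.

With Lemma 3, it remains only to bound $\gamma$. We use a standard argument (Penner, 1991). An irreducible block $M'$ of $M$ with spectral radius $\lambda>1$ has a row with sum at least two. That row can be reached from every index in at most $d-1$ steps. All row sums of $(M')^d$ are thus at least two, and $\lambda^d\ge2$. ∎

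### A.5 Proof of Lemma 5

On the cube, all intermediate values of a network are bounded, so $G$ is globally subanalytic. An everywhere convergent parameter integral of a globally subanalytic function is a polynomial in globally subanalytic functions and their logarithms (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3). Apply this to $y\mapsto\int_{[0,1]^k}\mathbf 1\{G(z)\le y\}\,dz$. Globally subanalytic functions of one variable are analytic outside a finite set (van den Dries and Miller, 1996). ∎

### A.6 Proof of Lemma 6

We record two facts, which are also used in A.7.

**(F1)** If $0\ne Q\in\mathbb A$ and $\operatorname{Sing}\mu\ne\emptyset$, then $\min\operatorname{Sing}(Q*\mu)=\min\operatorname{supp}Q+\min\operatorname{Sing}\mu$, and likewise for maxima. Indeed, exactly one translate is singular at that point and none is singular to its left.

**(F2)** A nonzero finite combination of translates of the $\zeta_j$ with nonnegative coefficients is singular at both ends of its support. Otherwise Taylor's theorem would give mass $o(\varepsilon^\kappa)$ within $\varepsilon$ of that end, contrary to Lemma 1.

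We first arrange that

$$Q*\zeta_j\equiv\sum_{l\in\mathcal B}P_{jl}*\zeta_l\qquad(j\in\mathcal X),\tag{7}$$

with no nontrivial relation $\sum_{l\in\mathcal B}a_l*\zeta_l\equiv0$ over $\mathbb A$. Start with $\mathcal B=\mathcal X$, $Q=\delta_0$ and $P$ the identity matrix.

If a relation exists, translate and scale it so that all $a_l$ are supported in $[0,\infty)$ and some $a_{l_0}$ is monic. Convolve (7) with $a_{l_0}$ and use the relation to eliminate $\zeta_{l_0}$. The new $Q$ is monic, and the new $P_{jl}$ are supported in $[0,\infty)$. Repeat until no relation remains.

Equation (7) gives (a). By independence and (F1), $\phi(v)=0$ if and only if $\mu_v\equiv0$.

For (b), consider the $\mathbb A$-module

$$\mathcal M=\{\phi(v):\operatorname{Sing}\mu_v\text{ is finite}\}\subseteq\mathbb A^{\mathcal B}.$$

Let $\ell$ be any real linear form on compactly supported signed measures that vanishes whenever $0\notin\operatorname{Sing}\mu$. No continuity is required. Define

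$$s_\ell(\phi(v))=\sum_{x\in\mathbb R}\ell(\delta_{-x}*\mu_v)\,\delta_x .$$

This is a well-defined $\mathbb A$-linear map $\mathcal M\to\mathbb A$, and its value is supported in $\operatorname{Sing}\mu_v$. If every $s_\ell$ vanishes at $\phi(v)$, then $\mu_v\equiv0$, so $\phi(v)=0$.

Let $V$ be the span of $\mathcal M$ over the fraction field of $\mathbb A$. It is finite-dimensional. The $s_\ell$ extend to linear forms on $V$ whose common kernel is zero, so they span its dual. In particular, each coordinate $\phi_l$ is a finite linear combination of them. Clearing denominators gives

$$D*\phi_l=\sum_kC_{lk}*s_{\ell_k}\quad\text{on }\mathcal M,$$

with $D,C_{lk}\in\mathbb A$ and $D\ne0$. After translating and scaling this identity, $D$ is monic. Replace $Q$ and $P_{jl}$ by $D*Q$ and $D*P_{jl}$. This preserves (a), and (b) holds with $\Delta=\bigcup_{l,k}\operatorname{supp}C_{lk}$. ∎

### A.7 Proof of Theorem 2

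Replacing $r_e$ by $u\cdot r_e$, we may assume $m=1$. Let $K$ be the support of the law of $Y$, and let $\Sigma$ be its finite singular set. Enlarge $\Delta$ so that it is symmetric and contains $0$, $1$ and the supports of all $P_{jl}$. Write $\Delta_k$ for its $k$-fold sumset.

By (1), the law of $\lambda^nY$ is $\mu_v$ for some $v$ with nonnegative entries. Its singular set is $\lambda^n\Sigma$. Put $E=\bigcup_j\operatorname{supp}v_j$, and note that $E\subseteq\lambda^nK$.

**Step 1: moving left.** We claim that if $x\in E\setminus(\lambda^n\Sigma+\Delta)$, then $x-d\in E$ for some positive $d\in\Delta$. (A leftward descent for a single refinement equation appears in Dubickas and Xu, 2008, Lemma 4.1.)

Suppose there is no such $d$, and put $c_j=v_j(\{x\})$. These numbers are nonnegative and not all zero. By Lemma 6(b),

$$0=\phi_l(v)(\{x\})=\sum_jc_jP_{jl}(\{0\})\quad\text{for every }l.$$

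So each $\sum_jc_jP_{jl}$ is supported in $(0,\infty)$. By (7), $Q*\sum_jc_j\zeta_j$ is not singular at $0$. This contradicts (F1) and (F2), and proves the claim.

Each move has length bounded below, and $\operatorname{diam}E\le C\lambda^n$. Hence

$$E\subseteq\lambda^n\Sigma+\Delta_{k_n}\quad\text{for some }1\le k_n\le C\lambda^n.$$

**Step 2: two singular points are linked.** Suppose the sets $\lambda^ns+\Delta_{k_n+1}$, $s\in\Sigma$, are pairwise disjoint. Split $v=\sum_sv^s$, where $v^s$ is the restriction of $v$ to $\lambda^ns+\Delta_{k_n}$.

The measure $\phi_l(v^s)$ is supported in $\lambda^ns+\Delta_{k_n+1}$. By disjointness, it is the restriction of $\phi_l(v)$ to that set. Lemma 6(b) then shows that it is supported in $\lambda^ns+\Delta$.

By Lemma 6(a), $\operatorname{Sing}(Q*\mu_{v^s})$ lies within distance $C$ of $\lambda^ns$, where $C$ does not depend on $n$. By (F1) and (F2), the same holds for the whole support of $\mu_{v^s}$. Thus $K$ lies within $C\lambda^{-n}$ of $\Sigma$. Since $K$ is infinite, this is impossible for large $n$.

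The sets therefore intersect for all large $n$. Since $\Sigma$ is finite, there is a fixed nonzero difference $b$ of two of its points such that

$$\lambda^nb\in\Delta_{2k_n+2}\quad\text{for infinitely many }n.\tag{8}$$

**Step 3: arithmetic.** The numbers in (8) generate a subgroup of the finitely generated abelian group $\langle\Delta\rangle$. That subgroup is finitely generated, so one of these numbers is an integer combination of earlier ones. Hence $\lambda$ is an algebraic integer.

Let $\sigma:\mathbb Q(\lambda)\to\mathbb C$ be an embedding. Choose a $\mathbb Q(\lambda)$-linear map $\psi:\mathbb R\to\mathbb Q(\lambda)$ with $\psi(b)=1$. Applying $\sigma\circ\psi$ to (8) gives

$$|\sigma(\lambda)|^n\le(2k_n+2)\max_{d\in\Delta}|\sigma(\psi(d))|\le C\lambda^n$$

for infinitely many $n$. Thus $|\sigma(\lambda)|\le\lambda$. ∎

### A.8 Proof of Corollary 1

(a) By Theorem 1, every recurrent $\eta_j$ is supported in a hyperplane. The chain enters a recurrent class almost surely, along one of countably many finite paths. So each $\eta_i$ is carried by countably many hyperplanes. A point with $\det DG_i\ne0$ would give $\eta_i$ an absolutely continuous part. For $m=1$ we get $G_i'\equiv0$.

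(b) By Lemma 5 and Theorem 2, each coordinate of the return has finite support. The support of the return is a continuous image of a cube, so it is a single point. ∎

### A.9 Proof of Theorem 3

Take an irreducible nonnegative integer matrix $M$ and a vector $\ell>0$ with $\ell=\gamma M\ell$. For each index $a$, cut $[0,\ell_a]$ into consecutive intervals, of which $M_{ab}$ have *type* $b$ and length $\gamma\ell_b$. The states are these intervals, labeled by $a$.

From a state of type $b$, move to one of the intervals of $[0,\ell_b]$ with probability proportional to its length, and receive its left endpoint as reward. Assigning the uniform law on $[0,\ell_b]$ to each state of type $b$ solves the Bellman equation. By uniqueness, these are the return laws. An $n$-cycle with one entry doubled gives $\gamma=2^{-1/n}$ with $n+1$ states.

For general $m$, run $m$ independent copies and keep one recurrent class. Add a second action, never used by the target policy, that stays in place with reward zero. Its return is also uniform on a box. A behavior policy that mixes the two actions is irreducible and aperiodic. ∎

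### A.10 Proof of Theorem 4

Choose $L$ with $\theta=\gamma^L\le1/4$, and put $\vartheta=\theta^2$. Let the state record a clock modulo $L$ and the last digit drawn. Every $L$ steps, draw a digit from a fixed finitely supported law and pay it as the reward. Each return is distributed as a power of $\gamma$ times $X=\sum_t\theta^tD_t$, with independent digits $D_t$. Also $X=X'+\theta X''$ in law, where $X'$ and $X''$ are independent copies of $\sum_t\vartheta^tD_t$.

Refinable functions of any finite smoothness are known to exist for every dilation (Dai, Feng and Wang, 2007). We need a variant, which we obtain by the usual transversality computation (cf. Peres and Schlag, 2000).

**Random digits.** Let $\nu$ be the empirical law of independent points $a_1,\dots,a_n$ drawn from a $C^\infty$ density $\varphi$ supported in $[0,1/4]$. Let $0\le t_0<t_1<\cdots$ be integers with $t_k\le5k+O(1)$. If $s\ge0$ and $n>\vartheta^{-5(s+1)}$, then almost surely

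$$\int(1+|\xi|)^s\prod_k|\hat\nu(\vartheta^{t_k}\xi)|^2\,d\xi<\infty.\tag{9}$$

To see this, write the product as the average of $\exp(\mathrm i\xi\sum_lc_la_l)$ over two independent uniform sequences of labels in $\{1,\dots,n\}$. The sequences first differ at index $k$ with probability at most $n^{-k}$, and then some $|c_l|\ge\vartheta^{t_k}/2$. The expectation over the points has modulus at most $|\hat\varphi(c_l\xi)|$. The expected integral is therefore at most $C\sum_kn^{-k}\vartheta^{-(s+1)t_k}<\infty$.

**Positivity.** Let $\chi$ be uniform on a finite grid in $[0,1-\theta]$ that contains both endpoints and has mesh at most $\vartheta/2$. In both constructions below, the gaps in the digit set are at most $\vartheta$ times its diameter. Hence $X'$ has an interval as its support.

Suppose $X'$ has a lower semicontinuous density $\rho'$. It is positive on a dense open subset of that interval. The density $\rho(y)=\mathbb E\rho'(y-\theta X'')$ of $X$ is then lower semicontinuous and positive throughout the interior of its support.

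**(a)** Take the digit law $\frac14(\delta_0+\delta_{1-\theta}+\chi+\nu*\nu)$, so that $X$ has support $[0,1]$. The times $t_k$ at which $X'$ uses the last component satisfy $t_k/k\to4$ almost surely. By Fubini's theorem, we can fix $\nu$ such that (9) holds with $s=0$ for almost every such sequence.

Given these times and all the other digits, $X'$ has an integrable characteristic function, hence a continuous density. By Fatou's lemma, its unconditional density is lower semicontinuous. Thus $\rho\ge c$ on $[\theta/2,1-\theta/2]$.

Since $4\theta\le1$, the two extreme digits give $\rho(y)\ge\rho(y/\theta)$ and $\rho(1-y)\ge\rho(1-y/\theta)$ almost everywhere. Hence $\rho\ge c$ almost everywhere on $[0,1]$, and the quantile function of $X$ is Lipschitz.

**(b)** Take the digit law $\chi*\nu*\nu$, where $\nu$ satisfies (9) with $s=r$ and $t_k=k$. Then $X$ has a $C^r$ density that is positive in the interior of its support. Its quantile function $F^{-1}$ is therefore $C^r$ on $(0,1)$. Translate so that the least digit is $0$, and let $p_0$ be its probability. For small $y$ we have $F(\theta y)=p_0F(y)$.

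Let $B_k$ be the distribution function of a sum of $k>r$ independent uniform variables. It is $C^{k-1}$ and equals $x^k/k!$ on $[0,1]$. The function $q=F^{-1}\circ B_k$ is $C^r$ on $(0,k)$, and for small $x>0$,

$$q(p_0^{1/k}x)=\theta\,q(x).$$

Choose $k$ so large that $\theta<p_0^{r/k}$. Differentiating this identity shows that the derivatives of $q$ of orders $1,\dots,r$ tend to zero at $0$. For large $k$ the same holds at the right endpoint. So $q$ extends by constants to a $C^r$ function on $\mathbb R$, and $G(z)=q(z_1+\dots+z_k)$ generates $X$. ∎
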